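# A Short Convergence Proof for the Riemannian Multiobjective Proximal Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of K. Chen's global convergence theorem for the Riemannian Multiobjective Proximal Gradient Method (RMPGM), with the same iteration bound. We take limits in the values of the subproblem rather than in its optimality conditions, so no multipliers, subgradients or vector transports are needed. The smoothness hypothesis is used exactly as in the original proof, and an example shows that the theorem fails under a narrower reading of it. We also recover both $\mathcal O(1/k)$ estimates with their constants, and the stationarity results for the inexact and trust-region variants.

**Keywords:** Riemannian optimization, Multiobjective optimization, Proximal gradient method, Pareto stationarity, Majorization–minimization

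**MSC Classification:** 90C29, 90C30, 65K05

## 1 Introduction

Multiobjective descent methods decrease all objectives at once by minimizing the largest of their local models. Fliege and Svaiter [2] developed this approach for smooth problems. Tanabe, Fukuda and Yamashita [3, 4] extended it to composite problems in Euclidean space and established convergence rates.

On manifolds, Huang and Wei [5] analyzed a single-objective proximal gradient method by transporting the optimality condition of each subproblem to the next iterate. The recent inexact-oracle analysis [6] follows the same route. Chen [1] introduced the multiobjective method RMPGM and proved that its accumulation points are Pareto stationary [1, Theorem 1]. That proof, the only one we know, has four stages:

1. KKT conditions are derived from the Clarke maximum and chain rules.
2. The adjoint of the differentiated retraction is inverted, and a transport lemma from [5] is applied.
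3. Convergent multipliers are extracted, and the subdifferentials are bounded uniformly.
4. The limit is taken using upper semicontinuity of the Clarke derivative on the tangent bundle.

All four stages can be omitted. The subproblem objective is bounded below by minus the decrease that the step achieves, and this decrease tends to zero. By continuity, the subproblem objective at an accumulation point is nonnegative near the origin. This already implies stationarity.

The underlying idea is classical. Passing to the limit in a comparison of surrogate values is the majorization–minimization argument, as in Razaviyayn, Hong and Luo [7]. Related frameworks exist for scalar problems on manifolds [8, 9] and for Euclidean vector optimization [10]. The optimal value of the subproblem serves as a stationarity measure in [2, 3], and it bounds the decrease in [4, proof of Theorem 5.1]. Our observation is that this argument applies to RMPGM, although its subproblem may be nonconvex and its tangent space changes at every step.

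The contributions are the following.

- **Global convergence:** We prove all three parts of [1, Theorem 1] from the definitions, without any convexity.
- **Convergence rate:** One estimate yields both [1, Theorem 2] and [1, Theorem 3]. A second gives an $\mathcal O(1/k)$ rate without the distortion assumption on the retraction.
- **Variants:** The same limit argument gives Pareto stationarity for the inexact and trust-region methods.

Section 2 fixes the setting. Section 3 contains the main proof, the rates, and a discussion of the smoothness hypothesis. Sections 4 and 5 treat the two variants, and Section 6 concludes.

## 2 Preliminaries

Let $\mathcal M$ be a finite-dimensional Riemannian manifold. We drop base points from inner products and norms. Let $R\colon T\mathcal M\to\mathcal M$ be a retraction, that is, a smooth map with $R_x(0)=x$ and $\mathrm DR_x(0)=\mathrm{id}$. The problem is

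$$
\min_{x\in\mathcal M}F(x),\qquad F=(F_1,\dots,F_m)^\top,\qquad F_i=f_i+g_i,
$$

where $f_i$ is continuously differentiable and $g_i\colon\mathcal M\to\mathbb R\cup\{+\infty\}$. In [1] each $g_i$ is also closed and geodesically convex, which our theorems do not require.

Write $\preceq$ for the componentwise order. Fix $x_0$ with $F(x_0)$ finite, and put $\omega=\{x: F(x)\preceq F(x_0)\}$.

**Assumption 1.** Every $g_i$ is locally Lipschitz on an open set $\mathcal U\supseteq\omega$.

For $x\in\mathcal U$ and $d\in T_x\mathcal M$, the Clarke directional derivative is defined through the pullback [5, 11]:

$$
F_i^\circ(x;d)=\limsup_{\xi\to0,\ t\downarrow0}\frac{F_i(R_x(\xi+td))-F_i(R_x(\xi))}{t}. \tag{1}
$$

**Definition 1.** A point $x\in\mathcal U$ is *Pareto stationary* if $\max_iF_i^\circ(x;d)\ge0$ for every $d\in T_x\mathcal M$.

## 3 Multiobjective proximal gradient method on Riemannian manifolds

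Fix constants $\tilde L>L\ge0$ and let $\beta=(\tilde L-L)/2$. For $\xi\in T_x\mathcal M$, define

$$
\psi_x(\xi)=\max_i\big\{\langle\operatorname{grad}f_i(x),\xi\rangle+g_i(R_x(\xi))-g_i(x)\big\},
\qquad
p_x(\xi)=\psi_x(\xi)+\frac{\tilde L}{2}\|\xi\|^2 .
$$

**Algorithm 1 (RMPGM [1]).** For $k=0,1,\dots$, choose a minimizer $\eta_k$ of $p_{x_k}$ over $T_{x_k}\mathcal M$ and set $x_{k+1}=R_{x_k}(\eta_k)$.

As in [1], the algorithm presupposes that minimizers exist. They need not be unique.

### 3.1 Global convergence analysis

**Assumption 2.** $F$ is bounded below and $\omega$ is compact.

**Assumption 3.** Whenever $x_k\in\omega$, the pair $(x,\eta)=(x_k,\eta_k)$ satisfies

$$
f_i(R_x(\eta))\le f_i(x)+\langle\operatorname{grad}f_i(x),\eta\rangle+\frac L2\|\eta\|^2,\qquad i=1,\dots,m. \tag{2}
$$

Inequality (2) is $L$-retraction-smoothness. We require it only at the steps taken, which is where the proof of [1, Lemma 1] applies it. Section 3.3 compares this with the wording in [1].

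**Lemma 1.** *Under Assumption 3, all iterates lie in $\omega$, and for all $i$ and $k$,*

$$
F_i(x_{k+1})-F_i(x_k)+\beta\|\eta_k\|^2\le p_{x_k}(\eta_k)\le0. \tag{3}
$$

*Proof.* Suppose $x_k\in\omega$, as is true for $k=0$. Adding $g_i(x_{k+1})-g_i(x_k)$ to (2) gives

$$
F_i(x_{k+1})-F_i(x_k)\le\psi_{x_k}(\eta_k)+\frac L2\|\eta_k\|^2=p_{x_k}(\eta_k)-\beta\|\eta_k\|^2 .
$$

Since $p_{x_k}(\eta_k)\le p_{x_k}(0)=0$, we obtain (3), and hence $x_{k+1}\in\omega$. ∎

The next lemma replaces the KKT analysis. It holds for any value of $\tilde L$.

**Lemma 2.** *Let Assumption 1 hold, let $z_j\to z$ in $\mathcal U$, and let $\delta_j\to0$. Suppose that*

$$
p_{z_j}(\xi)\ge-\delta_j
$$

*whenever $(z_j,\xi)$ lies in a fixed open neighborhood $N$ of $(z,0)$ in $T\mathcal M$. Then $z$ is Pareto stationary.*

*Proof.* Shrink $N$ so that $x\in\mathcal U$ and $R_x(\xi)\in\mathcal U$ for all $(x,\xi)\in N$. Then $(x,\xi)\mapsto p_x(\xi)$ is continuous on $N$, being a maximum of finitely many continuous functions.

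Fix $d\in T_z\mathcal M$. For large $j$, let $d_j\in T_{z_j}\mathcal M$ have the same coordinates as $d$ in a chart around $z$. For each small $t>0$ we have $(z_j,td_j)\to(z,td)\in N$, so

$$
p_z(td)=\lim_{j\to\infty}p_{z_j}(td_j)\ge0 .
$$

Since $\langle\operatorname{grad}f_i(z),td\rangle=f_i(R_z(td))-f_i(z)+o(t)$, division by $t$ gives

$$
0\le\max_i\frac{F_i(R_z(td))-F_i(z)}{t}+o(1)\qquad(t\downarrow0). \tag{4}
$$

Taking $\xi=0$ in (1) shows that the upper limit of the $i$th quotient is at most $F_i^\circ(z;d)$. Hence $\max_iF_i^\circ(z;d)\ge0$. ∎

We can now prove the main theorem of [1].

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\{x_k\}$ be generated by Algorithm 1.*

1. *If $\eta_k=0$, then $x_k$ is Pareto stationary.*
2. *The sequence $\{x_k\}$ has an accumulation point.*
3. *Every accumulation point $x_*$ is Pareto stationary. For each $\epsilon>0$, the inequality $\|\eta_k\|\le\epsilon$ holds for some*
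$$
k\le\min_i\frac{F_i(x_0)-F_i(x_*)}{\beta\epsilon^2}.
$$

*Proof.* 1. If $\eta_k=0$, then $p_{x_k}\ge0$. Apply Lemma 2 with $z_j=x_k$ and $\delta_j=0$.

2. By Lemma 1, the iterates lie in the compact set $\omega$.

3. Each sequence $\{F_i(x_k)\}$ is nonincreasing and $F_i$ is continuous at $x_*\in\omega$, so $F_i(x_k)\downarrow F_i(x_*)$. In particular, $\delta_k:=F_1(x_k)-F_1(x_{k+1})\to0$. Minimality of $\eta_k$ and (3) give

$$
p_{x_k}(\xi)\ge p_{x_k}(\eta_k)\ge-\delta_k\qquad\text{for all }\xi\in T_{x_k}\mathcal M .
$$

Lemma 2, applied along a subsequence converging to $x_*$, shows that $x_*$ is Pareto stationary. Finally, summing (3) gives

$$
\beta\sum_{k=0}^\infty\|\eta_k\|^2\le\Delta:=\min_i\{F_i(x_0)-F_i(x_*)\}. \tag{5}
$$

Thus at most $\Delta/(\beta\epsilon^2)$ indices satisfy $\|\eta_k\|>\epsilon$, which proves the bound. ∎

**Remark 1.** Lipschitz continuity serves only to make the Clarke derivative meaningful. Conclusion (4) needs just continuity of the $g_i$ on $\mathcal U$. The proof does use that $\eta_k$ minimizes $p_{x_k}$, as RMPGM prescribes. It does not cover the scalar methods of [5, 6] when they return only a stationary point of a nonconvex subproblem.

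### 3.2 Convergence rate analysis

The rates in [1] use two further assumptions, both originating in [5].

**Assumption 4.** All $f_i$ and $g_i$ are retraction-convex in an open set $\Omega\supseteq\omega$. That is, for each $x\in\Omega$, the restrictions of $f_i\circ R_x$ and $g_i\circ R_x$ to the open set $S_x=\{\xi:R_x(\xi)\in\Omega\}$ are finite and have a supporting affine minorant at every point.

**Assumption 5.** There is $\kappa\ge0$ such that, for all $x,y,z\in\Omega$,

$$
\Big|\,\|R_x^{-1}(z)-R_x^{-1}(y)\|^2-\|R_y^{-1}(z)\|^2\Big|\le\kappa\|R_x^{-1}(y)\|^2 .
$$

As in [1], Assumption 5 presupposes that the inverse retractions are defined on $\Omega$, with $R_{x_k}^{-1}(x_{k+1})=\eta_k$.

The set $S_x$ need not be convex. However, if $\eta$, $\xi$ and $(1-t)\eta+t\xi$ all lie in $S_x$, with $t\in[0,1]$, then the minorant at the last point gives the usual convexity inequality for each pullback, and hence for $\psi_x$. Therefore

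$$
p_x\big((1-t)\eta+t\xi\big)\le(1-t)p_x(\eta)+tp_x(\xi)-\frac{\tilde L}2t(1-t)\|\xi-\eta\|^2. \tag{6}
$$

Since $S_x$ is open, (6) holds for any $\eta,\xi\in S_x$ once $t>0$ is small. Also, the supporting minorant of $f_i\circ R_x$ at $0$ has slope $\operatorname{grad}f_i(x)$, so

$$
\psi_x(\xi)\le\max_i\{F_i(R_x(\xi))-F_i(x)\},\qquad\xi\in S_x. \tag{7}
$$

For a comparison point $y$, write $a_k=a_k(y)=\min_i\{F_i(x_k)-F_i(y)\}$. By (3),

$$
a_{k+1}\le a_k+p_{x_k}(\eta_k)\le a_k. \tag{8}
$$

The next proof combines the multiplier-free Euclidean estimate of Miyazaki, Ito and Yagishita [12, Lemma 3.2] with the telescoping used in [1, 5].

**Theorem 2.** *Let Assumptions 1–5 hold, and let $\Delta$ be as in (5). For all $y\in\Omega$ and $k\ge1$,*

$$
a_k(y)\le\frac1k\sum_{s=1}^ka_s(y)\le\frac1k\left(\frac{\tilde L}2\|R_{x_0}^{-1}(y)\|^2+\frac{\tilde L\kappa}{2\beta}\Delta\right).
$$

*Proof.* Put $\xi_s=R_{x_s}^{-1}(y)$. In (6) with $(x,\eta,\xi)=(x_s,\eta_s,\xi_s)$, the left side is at least $p_{x_s}(\eta_s)$. Subtract $(1-t)p_{x_s}(\eta_s)$, divide by $t$ and let $t\downarrow0$ to get

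$$
p_{x_s}(\eta_s)\le p_{x_s}(\xi_s)-\frac{\tilde L}2\|\xi_s-\eta_s\|^2 .
$$

By (7), $\psi_{x_s}(\xi_s)\le-a_s$. Hence (8) and Assumption 5 give

$$
a_{s+1}\le\frac{\tilde L}2\big(\|\xi_s\|^2-\|\xi_s-\eta_s\|^2\big)
\le\frac{\tilde L}2\big(\|\xi_s\|^2-\|\xi_{s+1}\|^2+\kappa\|\eta_s\|^2\big).
$$

Sum over $s=0,\dots,k-1$, and use (5) and the monotonicity of $\{a_s\}$. ∎

Taking the supremum over $y\in\Omega$ gives the ergodic bound [1, Theorem 2], because $F_i(x_*)\ge\inf_\Omega F_i$. Taking $y=x_*$ gives [1, Theorem 3].

Assumption 5 can be dropped at the price of a different constant. We use the comparison along a segment familiar from Nesterov [13]. For rates of a different, intrinsic method with a single objective, see [14].

**Theorem 3.** *Let Assumptions 1–4 hold. Suppose that for all $x,y\in\omega$ there is $\xi\in T_x\mathcal M$ with $R_x(\xi)=y$ and $\|\xi\|\le D$. Then*

$$
\sup_{y\in\mathcal M}\min_i\{F_i(x_k)-F_i(y)\}\le\frac{2\tilde LD^2}{k+2},\qquad k\ge1 .
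$$

*Proof.* If $y\notin\omega$, then $a_k(y)<0$. So let $y\in\omega$, and write $y=R_{x_k}(\xi)$ with $\|\xi\|\le D$.

For $t\in[0,1]$, the convexity inequality shows that $R_{x_k}(t\xi)\in\Omega$ implies $R_{x_k}(t\xi)\in\omega$. The set of such $t$ is therefore both open and closed in $[0,1]$. It contains $0$, so it is all of $[0,1]$. Thus $\psi_{x_k}(t\xi)\le t\psi_{x_k}(\xi)\le-ta_k$ by (7), and (8) yields

$$
a_{k+1}\le a_k+p_{x_k}(t\xi)\le(1-t)a_k+\frac{\tilde L}2t^2D^2 .
$$

Choose $t=2/(k+2)$. For $k=0$ this gives $a_1\le\tilde LD^2/2$. The claim follows by induction, since $(k+1)/(k+2)^2\le1/(k+3)$. ∎

### 3.3 On the smoothness assumption

In [1], the $f_i$ are assumed to be $L$-retraction-smooth *in* $\omega$. Read narrowly, this means:

> (S) Inequality (2) holds whenever both $x$ and $R_x(\eta)$ lie in $\omega$.

The proof of [1, Lemma 1] applies (2) to $\eta_k$ before $x_{k+1}\in\omega$ is known, so it uses Assumption 3. Given (S), Lemma 1 shows that Assumption 3 is equivalent to the iterates staying in $\omega$. For a general retraction, this cannot be omitted.

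**Example 1.** Take $\mathcal M=\mathbb R$, $m=1$, $x_0=0$, $L=1/4$, $\tilde L=1/2$, and

$$
f(x)=3x^2+x,\qquad g(x)=-x,\qquad R_x(\eta)=x+\eta+\varphi(\eta),\qquad\varphi(\eta)=\frac{\eta^2}{1+\eta^2}.
$$

Then $\omega=\{0\}$, and $R_0(\eta)=0$ only for $\eta=0$. So Assumptions 1 and 2 and (S) hold, and $g$ is convex.

The function $p_x(\eta)=6x\eta-\varphi(\eta)+\eta^2/4$ is smooth and coercive. The minimizers of $p_0$ are $\pm1$, so $|x_1|\ge1/2$. At every step, $p_{x_k}'(\eta_k)=0$ gives

$$
x_{k+1}=-11x_k+2\varphi'(\eta_k)+\varphi(\eta_k).
$$

Since $|\varphi|\le1$ and $|\varphi'|\le1$, we get $|x_{k+1}|\ge11|x_k|-3\ge5|x_k|$ for $k\ge1$. The sequence has no accumulation point, so the theorem is false with (S) alone.

**Remark 2.** Under Assumptions 1 and 2, (S) does imply Assumption 3 if every function $t\mapsto g_i(R_x(t\eta))$ is convex. This covers $R=\operatorname{Exp}$ with $g_i$ convex along geodesics.

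To see this, let $x\in\omega$ and $\eta\ne0$ satisfy $p_x(\eta)\le0$, and put $\gamma(t)=R_x(t\eta)$. Convexity gives $\psi_x(t\eta)\le-t\tilde L\|\eta\|^2/2$ on $[0,1]$. The set $I=\{t\in(0,1]:\gamma(t)\in\omega\}$ is closed in $(0,1]$. It contains all small $t$, since $F_i(\gamma(t))-F_i(x)\le\psi_x(t\eta)+o(t)$. It is open, because $F$ is continuous on $\mathcal U$ and (S) gives $F_i(\gamma(t))\le F_i(x)-t\beta\|\eta\|^2$ for $t\in I$. Hence $1\in I$, and (S) applies to $\eta$.

## 4 Inexact version of the method

The inexact method of [1] sets $x_{k+1}=R_{x_k}(\eta_k)$ for any $\eta_k$ satisfying

$$
p_{x_k}(\eta_k)\le0,\qquad\|v_k\|\le\varepsilon_k\|\eta_k\|\quad\text{for some }v_k\in\partial p_{x_k}(\eta_k),
$$

where $\partial$ is the Clarke subdifferential. There $\varepsilon_k\to0$ is assumed, but boundedness suffices. We use one standard fact: for a finite convex function on an open ball, the Clarke and convex subdifferentials coincide [15, Proposition 2.2.7].

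**Theorem 4.** *Let Assumptions 1–4 hold, and let $\{\varepsilon_k\}$ be bounded. Then the inexact iterates have an accumulation point, and every accumulation point is Pareto stationary.*

*Proof.* Lemma 1 used minimality only through $p_{x_k}(\eta_k)\le0$, so it still applies. As in Theorem 1, the iterates have an accumulation point, $\delta_k\to0$, and (5) holds. Hence $\|\eta_k\|\to0$ and $\|v_k\|\to0$.

Since $\eta_k\in S_{x_k}$, the function $p_{x_k}$ is convex on a ball around $\eta_k$. For $\xi\in S_{x_k}$ and small $t>0$, the subgradient inequality and (6) give

$$
t\langle v_k,\xi-\eta_k\rangle\le p_{x_k}\big(\eta_k+t(\xi-\eta_k)\big)-p_{x_k}(\eta_k)\le t\big(p_{x_k}(\xi)-p_{x_k}(\eta_k)\big).
$$

Thus, whenever $R_{x_k}(\xi)\in\Omega$ and $\|\xi\|<1$,

$$
p_{x_k}(\xi)\ge-\delta_k-\|v_k\|(1+\|\eta_k\|).
$$

The right side tends to zero, so Lemma 2 applies along every convergent subsequence. ∎

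The proof of [1, Theorem 4] imposes an additional lower bound on $\tilde L$, which is not needed here.

## 5 Trust-region version of the method

The trust-region method of [1] takes a minimizer $\eta_k$ of $\psi_{x_k}+\frac{\sigma_k}2\|\cdot\|^2$ as a trial step, where $\sigma_k>0$. Denote the minimum value by $-\theta_k\le0$. If $\theta_k=0$, then $x_k$ is Pareto stationary by Lemma 2, and we stop. Otherwise set

$$
\rho_k=\frac{\min_i\{F_i(x_k)-F_i(R_{x_k}(\eta_k))\}}{\theta_k}.
$$

The parameters satisfy $0<s_1<s_2<1<\tau_2<\tau_3$. If $\rho_k\ge s_1$, the step is accepted and $x_{k+1}=R_{x_k}(\eta_k)$. Otherwise $x_{k+1}=x_k$. We need three properties of the update of $\sigma_k$ in [1]:

- $\sigma_{k+1}\le\tau_3\sigma_k$ always;
- $\sigma_{k+1}\le\sigma_k$ if $\rho_k\ge s_2$;
- $\sigma_{k+1}\ge\tau_2\sigma_k$ if the step is rejected.

**Theorem 5.** *Let Assumptions 1 and 2 hold, and let Assumption 3 hold at the trial steps. If the method does not stop, then every accumulation point of $\{x_k\}$ is Pareto stationary.*

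*Proof.* Accepted steps decrease every $F_i$, so all iterates lie in $\omega$. If $\sigma_k\ge L$, the computation in Lemma 1 gives $\rho_k\ge1$. By induction, $\sigma_k\le\bar\sigma:=\max\{\sigma_0,\tau_3L\}$. Each rejection multiplies $\sigma_k$ by at least $\tau_2$, so infinitely many steps are accepted.

Along accepted steps, $s_1\theta_k\le F_1(x_k)-F_1(x_{k+1})\to0$. Moreover,

$$
\psi_{x_k}(\xi)+\frac{\bar\sigma}2\|\xi\|^2\ge-\theta_k\qquad\text{for all }\xi\in T_{x_k}\mathcal M .
$$

Rejections do not move the iterate, so every accumulation point is a limit of points $x_k$ at which the step is accepted. Apply Lemma 2 with $\bar\sigma$ in place of $\tilde L$. ∎

This gives the stationarity conclusions of [1, Section 5] without retraction-convexity. We do not revisit the step-norm and iteration-count estimates of that section.

## 6 Conclusion

Global convergence of RMPGM follows from two facts: the subproblem value bounds the change in every objective, and the subproblem objective is continuous near the zero section of the tangent bundle over $\mathcal U$. The same facts give stationarity for the inexact and trust-region variants. Under retraction-convexity, the first fact also leads to the $\mathcal O(1/k)$ rates without multipliers.
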